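# Garbage-Free Access to Density Operators: A Superlinear Query Bound for Rényi Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state $\sum_i\sqrt{p_i}|i\rangle$ encodes a probability distribution without garbage. Its analogue for an $n$-dimensional density operator is the canonical purification. We ask whether $\widetilde O(n)$ queries to an oracle preparing this state suffice to estimate every Rényi entropy of order $\alpha>1$ to constant error. They suffice for $\alpha\le3$, but not for $\alpha>18.8$. As $\alpha$ grows, the optimal exponent of $n$ tends to $5/4$, and the min-entropy has query complexity $n^{5/4\pm o(1)}$. The lower bounds also hold for standard purified access, where they disprove a linear upper bound stated by Wang, Zhang, and Li. They exceed what sample-to-query lifting can give. The main tool is an exact simulation of queries by coherent states, which remains useful when ordinary simulation by samples fails.

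## I. Introduction

**Motivations.** For a density operator $\rho\in\mathbb C^{n\times n}$, the Rényi entropies and the min-entropy are

$$H_\alpha(\rho)=\frac{\log P_\alpha(\rho)}{1-\alpha},\qquad P_\alpha(\rho)=\operatorname{Tr}\rho^\alpha,\qquad H_\infty(\rho)=-\log\|\rho\|.$$

Wang, Zhang, and Li [1] studied entropy estimation with two kinds of oracle. For a distribution, they used the garbage-free state $\sum_i\sqrt{p_i}|i\rangle$. For a density operator, they allowed an arbitrary purification, and stated that $\widetilde O(n/\epsilon^{1+1/\alpha})$ queries give error $\epsilon$ for every $\alpha>1$ [1, Corollaries 1, 2, and 5].

Xiong, Gao, Wang, and Li [2] recently found a mistake in the proof of that bound. This did not settle whether the bound is true. For non-integer $\alpha>1$ and constant error, the best known bounds are $\widetilde O(n^{\max\{1,\,3/2-3/(2\alpha)\}})$ and $\widetilde\Omega(n)$; see [3] and [2, Table I]. The lower bound is the square root of a sample complexity. That approach cannot go beyond $n$, because $O(n^2)$ copies of $\rho$ suffice [4], [5].

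The most favorable setting for a linear bound combines the two inputs of [1]: a density operator, given without garbage. The oracle then prepares the *canonical purification*, or thermofield double state,

$$|\sqrt\rho\rangle\!\rangle=\sum_{j,k}(\sqrt\rho)_{jk}|j\rangle|k\rangle .$$

For diagonal $\rho$ this is $\sum_i\sqrt{p_i}|i\rangle|i\rangle$. The oracle can be much stronger than an arbitrary purification. For example, it reduces the cost of $H_{1/2}$ from $\widetilde\Theta(n^{3/2})$ to $O(\sqrt n)$ (Section VI). We therefore ask:

> With garbage-free access to $\rho$, can every Rényi entropy of order $\alpha>1$ be estimated with $\widetilde O(n)$ queries?

**Contributions.** The answer is no, and we determine how large the exponent becomes. Fix $\epsilon>0$. Let $Q_\alpha(n)$ be the number of queries to a canonical purification (Definition 2) needed to estimate $H_\alpha(\rho)$ within $\epsilon$ with probability at least $2/3$.

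**Theorem 1 (Main theorem).** *For every fixed $\epsilon>0$, the following hold.*

- *The min-entropy satisfies*
$$n^{5/4}\,2^{-O(\sqrt{\log n})}\le Q_\infty(n)\le\widetilde O(n^{5/4}).$$
- *For every fixed $\alpha>1$,*
$$Q_\alpha(n)=\widetilde O\big(n^{\max\{1,\ \frac54-\frac3{4\alpha}\}}\big).$$
- *For every fixed $\alpha$ and every integer $k$ with $7\le k\le\alpha$,*
$$Q_\alpha(n)=\Omega\big(n^{e_k(\alpha)}\big),\qquad e_k(\alpha)=1-\frac1\alpha+\Big(\frac14-\frac3{2k}\Big)\Big(1-\frac{k-1}\alpha\Big).$$

The upper bounds are Theorem 3 and the lower bounds are Theorem 4. Taking $k=11$ gives the exponent $\frac{49}{44}-\frac{47}{22\alpha}$, which exceeds $1$ for $\alpha>18.8$. For large $\alpha$, taking $k=\lceil\sqrt{6\alpha}\rceil$ gives at least $\frac54-\sqrt{3/(2\alpha)}-\frac1\alpha$.

The canonical purification is one of the allowed inputs in the standard model. This gives the following consequence.

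**Corollary 1.** *The lower bounds of Theorem 1 hold for purified access. In particular, the $\widetilde O(n/\epsilon^{1+1/\alpha})$ bound stated in [1] is false for every $\alpha>18.8$.*

We prove three complementary results.

- For $1<\alpha\le3$ with $2\alpha\notin\mathbb N$, the exponent $1$ is optimal as $\epsilon\to0$ (Theorem 5).
- Theorem 1 also holds for arbitrary purifications with an $O(n)$-dimensional purifying register, if the complex conjugate of the oracle is available (Corollary 2).
- At $\alpha=1/2$ and $\alpha=3/2$, the canonical purification is polynomially stronger than an arbitrary one (Corollary 3).

| Oracle | Previous bounds | This paper |
|---|---|---|
| Canonical purification | at most $3/2$ | exactly $5/4$ |
| $O(n)$-dimensional purifying register, conjugate queries | at most $3/2$ | exactly $5/4$ |
| Arbitrary purification | between $1$ and $3/2$ | at least $5/4$ |

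*Table I. The exponent of $n$ for constant error, in the limit $\alpha\to\infty$.*

Our bounds do not match at finite $\alpha>3$. We count queries only and make no claim about gate complexity.

**Techniques.** The standard way to detect an eigenvalue a constant factor above $1/n$ spends about $n$ queries to resolve one eigenvalue. Searching over the eigenvalues multiplies this by $\sqrt n$. Both of our proofs replace the second factor by its square root.

The algorithm is a solution to the adversary bound. Informally, it stores $s$ copies of states $|w(\sqrt\rho)\rangle\!\rangle$, for a family of functions $w$ closed under divided differences. Storing them costs $n\sqrt s$ queries and reduces the search to $n\sqrt{n/s}$. The two costs balance at $s=\sqrt n$.

The lower bound has three steps.

1. We write the acceptance probability *exactly* as an expectation in a coherent state worth about $S$ samples. The observable has norm $e^{O(T^2/S)}$, where $T$ is the number of queries. Ordinary lifting needs $S\gg T^2$, whereas we use $S\ll T^2$.
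2. We deduce that, on a Gaussian random matrix, the Hermite coefficients of the acceptance probability decay rapidly beyond degree $(T/n)^2$.
3. We plant $t$ large eigenvalues while keeping the low power sums of the planted weights fixed. The acceptance probability is then close to a polynomial in $t$ of degree roughly $(T/n)^2$. Separating $t=0$ from $t=1$ needs degree roughly $\sqrt n$.

**Related work.** The standard input model is the following [6].

**Definition 1 (Purified access).** The oracle is a unitary $U$ with $U|0\rangle=|B\rangle\!\rangle$, for an arbitrary matrix $B$ such that $BB^\dagger=\rho$. A query is a controlled application of $U$ or $U^\dagger$.

**Definition 2 (Hermitian and canonical access).** The access is *Hermitian* if $U|0\rangle=|A\rangle\!\rangle$ with $A=A^\dagger$ and $A^2=\rho$. It is *canonical* if also $A\succeq0$.

Our main algorithm needs only Hermitian access. Our lower bounds hold for canonical access.

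Sample-to-query lifting is due to Wang and Zhang [7] and Tang, Wright, and Zhandry [8]; many applications are collected in [9]. Our simulation is related to these works and to density matrix exponentiation [10]. The way it cancels its own error resembles quasi-probability error cancellation [11].

The algorithm uses Belovs's adversary bound for state preparation [12]. Storing intermediate objects to shorten a search comes from his $k$-distinctness algorithm [13]. Xiong [14] applies that idea to integer-order entropies of classical distributions.

Combining OR with a moment-matching gadget is the strategy of Bun, Kothari, and Thaler [15] for $k$-distinctness; see also [16]. Hermite expansions of spiked matrix models are standard in the low-degree method [17]. O'Donnell and Wright [18] used symmetric functions for sample lower bounds on spectra.

**Open questions.**

- At which order does the complexity become superlinear? For canonical access, our results place the first such orders between $3$ and $18.8$.
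- Does the min-entropy need $n^{3/2-o(1)}$ queries to an arbitrary purification? Our algorithm uses Hermiticity in an essential way.
- Can the $\widetilde O(n^{5/4})$ algorithm be made gate efficient?

**Organization.** Section II collects known tools. Section III gives the algorithm. Section IV develops the lower-bound framework, and Section V applies it to Rényi entropies. Section VI treats further applications. Two short proofs are deferred to the Appendix.

**Notation.** We write $|B\rangle\!\rangle=\sum_{j,k}B_{jk}|j\rangle|k\rangle$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the Schatten norm. Inner products are linear in the second argument. Logarithms are binary. The notation $\widetilde O$ hides powers of $\log n$, and implied constants may depend on $\epsilon$ and on a fixed $\alpha$.

## II. Preliminaries

### A. The adversary bound for state preparation

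Let $D_0,D_1$ be disjoint finite sets of unit vectors $\psi_x$. A *kernel* is a function $\mathcal K:D_0\times D_1\to\mathbb C$. Its *cost* is the infimum of $\max_z(\|u_z\|^2+\|v_z\|^2)$ over all representations

$$\mathcal K(x,y)=\langle v_x,(\psi_x-\psi_y)\otimes u_y\rangle+\langle(\psi_x-\psi_y)\otimes u_x,v_y\rangle. \tag{1}$$

**Theorem 2 ([12, Theorem 2]).** *Given any unitary preparing $\psi_x$, one can decide whether $x\in D_0$ or $x\in D_1$ with bounded error using $O(\operatorname{cost}(\mathbf 1))$ queries, where $\mathbf 1$ is the all-ones kernel.*

We use three immediate properties.

- Cost is a seminorm, by taking direct sums.
- A kernel given by just one of the two terms of (1) has cost at most $\max\|u\|\cdot\max\|v\|$, by rescaling.
- Multiplying a kernel by $\langle f_x,f_y\rangle$ multiplies its cost by at most $\max_z\|f_z\|^2$, by taking tensor products.

A cost bound that is uniform over finite subsets also applies to infinite promise sets. Indeed, an oracle for $\psi$ is within $O(\|\psi-\psi'\|)$ of an oracle for $\psi'$, so one can pass to a fine net.

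### B. Coherent states

For a vector $w$, the coherent state in the bosonic Fock space is

$$\Psi(w)=e^{-\|w\|^2/2}\bigoplus_{j\ge0}\frac{w^{\otimes j}}{\sqrt{j!}} .$$

If $\langle w,w'\rangle$ is real, then $\langle\Psi(w),\Psi(w')\rangle=e^{-\|w-w'\|^2/2}$. The annihilation operator $a(h)$ satisfies

$$a(h)\Psi(w)=\langle h,w\rangle\Psi(w),\qquad \|a(h)^\dagger\Psi(w)\|^2=\|h\|^2+|\langle h,w\rangle|^2. \tag{2}$$

### C. Gaussian matrices and symmetric functions

Fix a Frobenius-orthonormal basis $\sigma_1,\dots,\sigma_{n^2}$ of the Hermitian matrices, and identify $x\in\mathbb R^{n^2}$ with $X=\sum_ix_i\sigma_i$. A standard Gaussian vector then gives a GUE matrix $W$. Let $\Gamma$ be an $n\times n'$ matrix of independent standard complex Gaussians. The following hold with probability $1-o(1)$ [19, Chapter 5]:

- $\|W\|\le3\sqrt n$;
- $\|\Gamma\|^2\le5n$ if $n'\le n$;
- all singular values of $\Gamma$ lie in $(1\pm2\sqrt\beta)\sqrt n$ if $n'\le\beta n$, for fixed $\beta<1$.

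The *Fischer norm* of a polynomial $q=\sum_\nu q_\nu x^\nu$ is defined by $\|q\|_{\mathcal F}^2=\sum_\nu\nu!\,|q_\nu|^2$.

Let $\mathsf p_l$ denote the power-sum symmetric functions. In the Hall norm $\|\cdot\|_{\mathcal H}$, the Schur functions are orthonormal and the products $\mathsf p_\lambda$ are orthogonal [20, Section I.4]. For a formal symmetric series $F$ with homogeneous parts $F_D$, put $\|F\|_{(s)}^2=\sum_Ds^D\|F_D\|_{\mathcal H}^2$. The Cauchy identity gives

$$\Big\|\exp\sum_l c_l\frac{\mathsf p_l}l\Big\|_{(s)}^2=\exp\sum_l\frac{c_l^2s^l}l\qquad(c_l\in\mathbb R). \tag{3}$$

Write $F\ll F'$ if each coefficient of $F$ in the basis $\mathsf p_\lambda$ is bounded in absolute value by the corresponding coefficient of $F'$. This relation is preserved by products, and it implies $\|F\|_{(s)}\le\|F'\|_{(s)}$.

A symmetric function is evaluated at a matrix through its eigenvalues.

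**Lemma 1.** *Let $F$ be homogeneous of degree $D$, and suppose $F(y_1,\dots,y_n)$ has degree at most $2n$ in each variable. Then the polynomial $x\mapsto F(X/\sqrt n)$ has Fischer norm at most $3^{D/2}\|F\|_{\mathcal H}$.*

The proof is in the Appendix.

### D. Polynomials bounded at integers

**Lemma 2 (Ehlich–Zeller and Rivlin–Cheney; see [21]).** *Suppose a real polynomial $P$ satisfies $b_1\le P(t)\le b_2$ for $t=0,\dots,m$, and $|P'|\ge c$ somewhere in $[0,m]$. Then $\deg P\ge\sqrt{cm/(c+b_2-b_1)}$.*

## III. Main Algorithm

Throughout this section the oracle prepares $|A\rangle\!\rangle$, where $A$ is Hermitian and $\|A\|_F=1$.

### A. Testing a trace

**Lemma 3.** *Let $w_0=1,w_1,\dots,w_L$ and $\phi$ be real functions. Suppose there are real functions $\omega_{jl}$ and $\chi_l$ such that*

$$w_j(x)-w_j(y)=(x-y)\sum_{l=0}^L\omega_{jl}(x)w_l(y)\qquad(1\le j\le L), \tag{4}$$

$$\phi(x)-\phi(y)=(x-y)\sum_{l=0}^L\big(\chi_l(x)w_l(y)+w_l(x)\chi_l(y)\big). \tag{5}$$

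*Suppose it is promised that, for all $j$ and $l$,*

$$\|w_l(A)\|\le1,\qquad\|w_j(A)\omega_{jl}(A)\|_F\le S_1,\qquad\|\chi_l(A)\|_F\le S_2 .$$

*Then, for any $0<\theta\le n$, one can distinguish $\operatorname{Tr}\phi(A)\ge t+\xi$ from $\operatorname{Tr}\phi(A)\le t-\xi$ with query complexity*

$$O\Big(L^2S_1\sqrt{n\theta}+\frac{LS_2}\xi\sqrt{\frac n\theta}\Big).$$

*Proof.* Let $\Psi_A$ be the coherent state of $\sqrt\theta\bigoplus_{j=1}^L|w_j(A)\rangle\!\rangle$. Its Gram kernel is

$$\mathcal K_\theta(A,B)=\exp\Big(-\frac\theta2\sum_j\operatorname{Tr}\big(w_j(A)-w_j(B)\big)^2\Big).$$

Let $A$ and $B$ have eigenpairs $(x_i,e_i)$ and $(y_j,f_j)$. For a function $g$ of two variables, define

$$[g](A,B)=\sum_{i,j}|\langle e_i,f_j\rangle|^2g(x_i,y_j).$$

This is linear in $g$, and $[\chi(x)w(y)]=\operatorname{Tr}\chi(A)w(B)$.

**The basic cost bound.** Suppose $\chi$ is real and $\|\chi(A)\|_F\le S$ on all inputs. We claim that

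$$\operatorname{cost}\big([(x-y)\chi(x)w_l(y)]\,\mathcal K_\theta\big)\le\begin{cases}S,&l=0,\\ S\sqrt{2n/\theta},&l\ge1.\end{cases} \tag{6}$$

The kernel equals $\operatorname{Tr}[\chi(A)(A-B)w_l(B)]\,\mathcal K_\theta$. We write it as $\langle v_A,|A-B\rangle\!\rangle\otimes\Psi_B\rangle$.

For $l=0$, take $v_A=|\chi(A)\rangle\!\rangle\otimes\Psi_A$. For $l\ge1$, regard $N_{ij}=|j\rangle\langle i|\chi(A)$ as a vector in the $l$-th summand, so that $\langle N_{ij},w_l(B)\rangle=(w_l(B)\chi(A))_{ji}$. Take

$$v_A=\theta^{-1/2}\sum_{i,j}|i\rangle|j\rangle\otimes a(N_{ij})^\dagger\Psi_A .$$

By (2), this represents the kernel, and

$$\|v_A\|^2=\frac n\theta\|\chi(A)\|_F^2+\|w_l(A)\chi(A)\|_F^2\le\frac{2n}\theta S^2.$$

This proves (6).

The same bound holds with $x$ and $y$ exchanged. That kernel is $\langle v_B,|B-A\rangle\!\rangle\otimes\Psi_A\rangle$. It is real because $A$ and $B$ are Hermitian. Hence it equals its complex conjugate, which has the second form in (1).

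**Combining the kernels.** We split $\mathbf 1=(\mathbf 1-\mathcal K_\theta)+\mathcal K_\theta$. First,

$$\mathbf 1-\mathcal K_\theta=\frac12\int_0^\theta\sum_j\big[(w_j(x)-w_j(y))^2\big]\,\mathcal K_{\theta'}\,d\theta'.$$

The square is $w_j(x)(w_j(x)-w_j(y))$ plus the same expression with $x$ and $y$ exchanged. By (4) and (6), the integrand has cost $O(L^2S_1\sqrt{n/\theta'})$. So the integral has cost $O(L^2S_1\sqrt{n\theta})$.

Second, by (5) and (6), the kernel $(\operatorname{Tr}\phi(A)-\operatorname{Tr}\phi(B))\mathcal K_\theta$ has cost $O(LS_2\sqrt{n/\theta})$. For $A$ above the threshold and $B$ below it,

$$\frac1{\operatorname{Tr}\phi(A)-\operatorname{Tr}\phi(B)}=\int_0^\infty e^{-z(\operatorname{Tr}\phi(A)-t)}\,e^{-z(t-\operatorname{Tr}\phi(B))}\,dz .$$

This is an inner product of two functions with squared norm at most $1/(2\xi)$. Multiplying by it bounds the cost of $\mathcal K_\theta$, and Theorem 2 finishes the proof. ∎

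The promise does not involve $t$. Binary search with majority voting therefore turns the test into an estimate with error $O(\xi)$, at logarithmic overhead.

### B. Estimating $P_\alpha(\rho)$ given a rough bound

**Lemma 4.** *Fix $\zeta>0$. Suppose we are given $P\le1$ with $P_\alpha(\rho)\le P$. Then $P_\alpha(\rho)$ can be estimated within $\zeta P$ using*

1. *$\widetilde O(n^{\max\{1,\,5/4-3/(4\alpha)\}})$ queries, for fixed $\alpha>1$;*
2. *$O(\alpha^2n^{5/4})$ queries, uniformly over integers $\alpha\ge2$.*

*Proof.* **Integer orders.** Put $s=P^{1/(2\alpha)}$, so that $1\ge s\ge\|A\|\ge n^{-1/2}$. Take $w_l=(x/s)^l$ for $l<\alpha$ and $\phi=(x/s)^{2\alpha}$. Then (4) and (5) hold with

$$\omega_{jl}=s^{-1}(x/s)^{j-1-l}\ \ (l<j),\qquad \omega_{jl}=0\ \ (l\ge j),\qquad\chi_l=s^{-1}(x/s)^{2\alpha-1-l}.$$

Since $\|A\|_F=1$, we may take $S_1=s^{-2}$. The exponent in $\chi_l$ is at least $\alpha$, and $\operatorname{Tr}(A/s)^{2\alpha}\le1$, so we may take $S_2=s^{-1}$. Lemma 3 with $\theta=s$ and constant $\xi$ uses $O(\alpha^2\sqrt n\,s^{-3/2})=O(\alpha^2n^{5/4})$ queries. A constant number of tests suffices.

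**Real orders.** Let $d=\lfloor\alpha\rfloor+1$ and define the smoothed eigenvalue count

$$N(\tau)=\operatorname{Tr}\Big(\frac\rho{\rho+\tau}\Big)^d\le m_\tau:=\frac P{\tau^\alpha}.$$

By scaling, $P_\alpha(\rho)=c_\alpha\int_0^\infty\tau^{\alpha-1}N(\tau)\,d\tau$ for a constant $c_\alpha>0$.

We have $N(\tau)\le n$ and $N(\tau)\le P^{d/\alpha}\tau^{-d}$, and also $P\ge n^{1-\alpha}$. For a small constant $c$, restricting the integral to $c/n\le\tau\le P^{1/\alpha}/c$ therefore changes the result by at most $\zeta P/3$. Since $N$ is monotone, a geometric grid with $O(\log n)$ points adds error at most $\zeta P/3$. It remains to estimate $N(\tau)$ at each grid point within a small constant times $m_\tau/\log n$.

Let $\mathcal V$ be the space of functions $p(x)/(1+x^2)^d$ with $\deg p\le2d$. Its elements are bounded, and their divided differences lie in $\mathcal V\otimes\mathcal V$. It has the basis

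$$w_0=1,\qquad w_l=\frac{x^l}{(1+x^2)^d}\quad(1\le l\le2d).$$

Thus (4) holds with bounded $\omega_{jl}$. Also $|w_l(x)|\le\min\{1,|x|\}$ for $l\ge1$.

Take $\phi=w_{2d}$. Its divided difference has denominator $(1+x^2)^d(1+y^2)^d$. The numerator is symmetric, and its monomials $x^uy^v$ satisfy $u,v<2d$ and $u+v\ge2d-1$. Assign the monomials with $u>v$, and half of each with $u=v$, to the first term of (5). All of these have $u\ge d$. Hence $|\chi_l(x)|=O(\min\{1,|x|\}^d)$, and so $\chi_l^2=O(\phi)$.

Now replace $x$ by $x/\sqrt\tau$. Then $\operatorname{Tr}\phi=N(\tau)$, $S_1=O(1/\tau)$, and $S_2=O(\sqrt{m_\tau/\tau})$. Lemma 3 with $\theta=\sqrt{\tau/m_\tau}=O(1)$ uses

$$\widetilde O\big(\sqrt n\,\tau^{-3/4}m_\tau^{-1/4}\big)=\widetilde O\big(\sqrt n\,\tau^{(\alpha-3)/4}P^{-1/4}\big)$$

queries. For $\alpha\le3$ this is largest at $\tau=c/n$, where it is $\widetilde O(n)$. For $\alpha\ge3$ it is largest at $\tau=P^{1/\alpha}/c$, where it is $\widetilde O(\sqrt n\,P^{-3/(4\alpha)})=\widetilde O(n^{5/4-3/(4\alpha)})$. ∎

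### C. Estimating $H_\alpha(\rho)$

**Theorem 3.** *With Hermitian access, $H_\alpha(\rho)$ can be estimated to constant error using $\widetilde O(n^{\max\{1,\,5/4-3/(4\alpha)\}})$ queries, for fixed $\alpha>1$. The min-entropy can be estimated using $\widetilde O(n^{5/4})$ queries.*

*Proof.* Start with $P=1$ and apply Lemma 4 with $\zeta\le1/6$. If the estimate is below $P/3$, then $P_\alpha<P/2$, so halve $P$ and repeat. Otherwise $P_\alpha\ge P/6$, and the estimate has relative error at most $6\zeta$. A small enough constant $\zeta$ gives the required error in $H_\alpha$.

Since $P_\alpha\ge n^{1-\alpha}$, there are $O(\alpha\log n)$ rounds. We amplify each round so that all succeed with probability at least $2/3$.

For the min-entropy, use $H_\infty\le H_\alpha\le H_\infty+\frac{\log n}{\alpha-1}$. Apply the second part of Lemma 4 with $\alpha=1+\lceil2\epsilon^{-1}\log n\rceil$. ∎

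## IV. Lower-Bound Framework

We work with density operators of dimension $2n$; other dimensions follow by padding. Put

$$|i\rangle=|\sigma_i\oplus0\rangle\!\rangle\quad(1\le i\le n^2),\qquad|u\rangle=|0\oplus I\rangle\!\rangle/\sqrt n .$$

Fix a unitary $V_0$ with $V_0|0\rangle=|u\rangle$. For $\delta>0$ and any Hermitian $X$, define

$$U_X=e^{\delta J(x)}V_0,\qquad J(x)=\sum_ix_i\big(|i\rangle\langle u|-|u\rangle\langle i|\big).$$

Then $U_X|0\rangle=|A_X\rangle\!\rangle$, where

$$A_X=\frac{\sin\vartheta}\vartheta\,\delta X\ \oplus\ \frac{\cos\vartheta}{\sqrt n}I,\qquad\vartheta=\delta\|X\|_F . \tag{7}$$

If $X\succeq0$ and $\vartheta\le\pi/2$, this is a canonical oracle for $\rho_X=A_X^2$.

Fix a $T$-query algorithm, and let $f(X)\in[0,1]$ be its acceptance probability on $U_X$. This function is defined for every Hermitian $X$. By Duhamel's formula, each of its derivatives is bounded.

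### A. An exact simulation of queries

**Lemma 5.** *For every $c>0$ there is an operator $M$ on Fock space, independent of $x$, such that*

$$f(x)=\langle\Psi(\sqrt c\,x),M\Psi(\sqrt c\,x)\rangle\quad\text{for all }x\in\mathbb R^{n^2},\qquad\|M\|\le2e^{2\delta^2T^2/c}.$$

*Proof.* **Construction.** Take two Fock spaces, with annihilation operators $a_i$ and $b_i$. Define

$$J_a=\sum_i\big(a_i\otimes|i\rangle\langle u|-a_i^\dagger\otimes|u\rangle\langle i|\big),$$

and define $J_b$ in the same way. Both are anti-Hermitian. Both conserve the total particle number plus $\sum_i|i\rangle\langle i|$, so they are block diagonal with finite-dimensional blocks.

For $z\in\mathbb C$ and a finite-particle vector $\psi$, define $\Xi_z\psi$ as follows. Put $\psi$ in the first Fock space and the vacuum in the second. Run the algorithm, replacing $J(x)$ in every query by $(J_a+zJ_b)/\sqrt c$. With $\Pi$ the accepting projector and $\mathrm i=\sqrt{-1}$, set

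$$M=\Xi_{-\mathrm i}^\dagger\,\Pi\,\Xi_{\mathrm i}.$$

**Norm.** Write $J_b=C-C^\dagger$ with $C=\sum_ib_i\otimes|i\rangle\langle u|$. Then $C^2=0$, and $C^\dagger C$ is the number operator tensored with $|u\rangle\langle u|$. It follows that $J_b$ has norm at most $\sqrt j$ on vectors with at most $j-1$ particles in the second space.

Regard each query as an evolution for unit time, and expand $\Xi_z$ in a Dyson series in $z$. The term of order $j$ is an integral over a simplex of volume $T^j/j!$. Its integrand has $j$ controlled factors $\pm z\delta J_b/\sqrt c$, separated by unitaries that do not act on the second space. With $y=\delta T/\sqrt c$, Cauchy–Schwarz gives

$$\|\Xi_{\pm\mathrm i}\|\le\sum_j\frac{y^j}{\sqrt{j!}}\le\sqrt2\,e^{y^2}.$$

So $\Xi_{\pm \mathrm i}$ extends to the whole space, and $\|M\|\le2e^{2y^2}$.

**Correctness.** Since $(J_a-\mathrm iJ_b)^\dagger=-(J_a+\mathrm iJ_b)$, both sides of $\Pi$ involve the same Fock operators, namely

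$$Z_i=a_i+\mathrm ib_i,\qquad Z_i^+=a_i^\dagger+\mathrm ib_i^\dagger .$$

These all commute, because $[Z_i,Z_i^+]=1+\mathrm i^2=0$. The initial vector $\Psi(\sqrt c\,x)\otimes\Psi(0)$ is an eigenvector of both $Z_i$ and $(Z_i^+)^\dagger$, with eigenvalue $\sqrt c\,x_i$.

In any monomial, we may move all factors $Z_i^+$ to the left. Its expectation is then obtained by substituting $\sqrt c\,x_i$ for both $Z_i$ and $Z_i^+$. Expand every exponential in $\langle\Psi(\sqrt c\,x),M\Psi(\sqrt c\,x)\rangle$ as a power series. The substitution turns it, term by term, into the series for $f(x)$.

These series converge absolutely. A product of $j$ creation and annihilation operators, applied to a fixed coherent state, has norm at most $C_x^{\,j+1}\sqrt{j!}$, and the exponentials supply a factor $(2T)^j/j!$. ∎

For a polynomial $q$, let $q(\partial)$ denote the result of substituting $\partial/\partial x_i$ for $x_i$.

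**Proposition 1.** *Let $q$ be a real homogeneous polynomial of degree $D$. For every Hermitian $X$ and every $0<\kappa<1$,*

$$\big|\mathbb E\,(q(\partial)f)(X+W)\big|\le2e^{8\delta^2T^2/\kappa^2}\,\kappa^{D/2}\,\|q\|_{\mathcal F}.$$

*The same bound holds for any average of translates of $f$.*

*Proof.* Let $\psi_w\in L^2(\mathbb R^{n^2})$ be the square root of the density of $\mathcal N(\kappa w,(1-\kappa^2)I)$. Then

$$\langle\psi_w,\psi_{w'}\rangle=e^{-c\|w-w'\|^2/2},\qquad c=\frac{\kappa^2}{4(1-\kappa^2)}\ge\frac{\kappa^2}4 .$$

The vectors $\Psi(\sqrt c\,(x+w))$ have the same inner products. By Lemma 5, $f(x+w)=\langle\psi_w,M'\psi_w\rangle$ for an operator with $\|M'\|\le2e^{8\delta^2T^2/\kappa^2}$.

Let $\tilde q$ be obtained from $q$ by replacing each monomial with the corresponding Hermite polynomial. Gaussian integration by parts gives

$$\mathbb E\,(q(\partial)f)(X+W)=\mathbb E\,\tilde q(W)f(X+W)=\operatorname{Tr}(M'\Sigma),\qquad\Sigma=\mathbb E\,\tilde q(W)|\psi_W\rangle\langle\psi_W| .$$

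Let $p(w,w')$ be the joint density of standard Gaussian vectors $W,W'$ with correlation $\kappa$. Let $V$ be the integral operator with kernel $\sqrt p$. This kernel is a function of $w$, times the same function of $w'$, times $e^{\kappa\langle w,w'\rangle/(2-2\kappa^2)}$. So $V\succeq0$. Moreover, $\operatorname{Tr}V^2=1$ and $\Sigma=V\tilde qV$, where $\tilde q$ acts by multiplication.

Hölder's inequality, used as in the quantum $\chi^2$ bound [22], gives

$$\|\Sigma\|_1\le\|V^{1/2}\|_4^2\,\|V^{1/2}\tilde qV^{1/2}\|_2=\big(\mathbb E\,\tilde q(W)\tilde q(W')\big)^{1/2}=\kappa^{D/2}\|q\|_{\mathcal F}.$$

The inequality is first applied to bounded multipliers and extends to $\tilde q$ by Gaussian $L^2$ approximation. The final claim follows by averaging over $X$. ∎

### B. Adding and removing spikes

Let $v$ be a standard complex Gaussian vector in $\mathbb C^n$. A *spike of weight* $z\in\mathbb R$ is the matrix $zvv^\dagger/\sqrt n$. Define

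$$(K_zf)(X)=\mathbb E\,f\big(X+zvv^\dagger/\sqrt n\big).$$

The Fourier multiplier of $K_z$ at a Hermitian frequency $Y$ is $\det(I-\mathrm izY/\sqrt n)^{-1}$. With $\partial=\sum_i\sigma_i\,\partial/\partial x_i$, it follows that

$$\det\big(I-z\partial/\sqrt n\big)\,K_z=\mathrm{id}. \tag{8}$$

This holds on Schwartz functions. By cutoff and dominated convergence, it holds on all smooth functions that are bounded together with each derivative. Thus a differential operator of finite order removes a spike exactly.

Let $G_0,G_1$ be finite multisets of real weights, and put $K_{G_b}=\prod_{z\in G_b}K_z$. For $0\le t\le m$, define a random matrix

$$X_t=8\sqrt n\,I+W+\big(\text{independent spikes with weights from }m-t\text{ copies of }G_0\text{ and }t\text{ copies of }G_1\big).$$

Let $\pi(t)=\mathbb Ef(X_t)\in[0,1]$, and let $\Delta\pi(t)=\pi(t+1)-\pi(t)$.

**Proposition 2.** *Let $k\ge2$ and $g,\Lambda\ge1$. Suppose that $G_0$ and $G_1$ each have at most $g$ elements, all in $[-\Lambda,\Lambda]$. Suppose that $d_l=\mathsf p_l(G_1)-\mathsf p_l(G_0)$ satisfies*

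$$d_l=0\quad(1\le l<k),\qquad|d_l|\le\Lambda^l\quad(l\ge k).$$

*Let $1\le r\le m$ be an integer with $4rg\le\sqrt n$, and let $0<\gamma\le1/2$. If*

$$\delta T\le\frac\gamma{12\Lambda^2}\,r^{\frac12-\frac3k}, \tag{9}$$

*then for all $0\le t\le m-r$,*

$$|\Delta^r\pi(t)|\le2e^{8r}\Big[\Big(\frac{2\gamma^{k/2}}r\Big)^r+2^{-n/2}\Big].$$

*Proof.* The function $\tilde f=K_{G_1}^tK_{G_0}^{m-t-r}f$ is an average of translates of $f$, and

$$\Delta^r\pi(t)=\mathbb E\,\big((K_{G_1}-K_{G_0})^r\tilde f\big)(8\sqrt n\,I+W).$$

We rewrite this with differential operators so that Proposition 1 applies.

**Decomposition.** Define the formal symmetric series

$$\Omega_b=\prod_{z\in G_b}\prod_j\frac1{1-zy_j}=\exp\sum_l\mathsf p_l(G_b)\frac{\mathsf p_l}l,\qquad R=\frac{\Omega_1}{\Omega_0}=\exp\sum_{l\ge k}d_l\frac{\mathsf p_l}l .$$

Let $F$ be the part of $(R-1)^r$ of degree at most $n$, and set

$$E=\big((R-1)^r-F\big)\Omega_1^{-r}=(\Omega_0^{-1}-\Omega_1^{-1})^r-F\,\Omega_1^{-r}. \tag{10}$$

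The first expression shows that $E$ has no terms of degree at most $n$. The second shows that, in $n$ variables, $E$ is a polynomial of degree at most $n+rg\le2n$ in each variable. The same degree bound holds for $F$, and $F$ has no constant term.

By (8), $\Omega_b^{-1}(\partial/\sqrt n)K_{G_b}=\mathrm{id}$. All these operators commute, so (10) gives the exact identity

$$(K_{G_1}-K_{G_0})^r=F(\partial/\sqrt n)\,K_{G_0}^r+E(\partial/\sqrt n)\,K_{G_0}^rK_{G_1}^r .$$

The factors $K_{G_b}$ on the right only produce further averages of translates.

Put $s=\gamma\Lambda^{-2}r^{-3/k}$ and $\kappa=s/12$. Then (9) says $\delta^2T^2/\kappa^2\le r$. Apply Proposition 1 and Lemma 1 to each homogeneous part of $F$ and $E$. Since $(3\kappa)^{D/2}=2^{-D}s^{D/2}$, we get

$$|\Delta^r\pi(t)|\le2e^{8r}\sum_D2^{-D}s^{D/2}\big(\|F_D\|_{\mathcal H}+\|E_D\|_{\mathcal H}\big)\le2e^{8r}\big(\|F\|_{(s)}+2^{-n}\|E\|_{(s)}\big). \tag{11}$$

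**The main term.** Let $Y=\sum_{l\ge k}\Lambda^l\mathsf p_l/l$. For any $b\ge1$ we have $R-1\ll e^Y-1\ll b^{-1}e^{bY}$. Hence $F\ll b^{-r}e^{brY}$.

Since $\Lambda^2s\le1/2$ and $k\ge2$,

$$\sum_{l\ge k}\frac{(\Lambda^2s)^l}l\le(\Lambda^2s)^k=\gamma^kr^{-3}.$$

Choose $b=r\gamma^{-k/2}$. By (3),

$$\|F\|_{(s)}^2\le b^{-2r}\exp\big(b^2r^2\gamma^kr^{-3}\big)=b^{-2r}e^r .$$

Therefore $\|F\|_{(s)}\le(2\gamma^{k/2}/r)^r$.

**The remainder.** We have $(R-1)^r-F\ll e^{rY}$ and $|\mathsf p_l(G_1)|\le g\Lambda^l$. So $E\ll\exp\sum_l2rg\Lambda^l\mathsf p_l/l$. By (3),

$$\|E\|_{(s)}^2\le\exp\Big(4r^2g^2\sum_l\frac{2^{-l}}l\Big)=2^{4r^2g^2}\le2^{n/4}.$$

Substituting both estimates into (11) completes the proof. ∎

## V. Lower Bounds for Rényi Entropy Estimation

### A. Large orders and the min-entropy

We hide one large weight among many small ones.

**Lemma 6.** *Let $h\ge1$ and $k\ge2$. There are multisets $G_0,G_1$ that satisfy the hypotheses of Proposition 2 with $\Lambda=4h$ and $g=(4h)^{k-1}$. One element of $G_1$ equals $h$, and all other elements of $G_0$ and $G_1$ lie in $[-1,1]$.*

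The proof is in the Appendix.

**Theorem 4.** *Fix $\epsilon>0$. For fixed $\alpha$ and any integer $7\le k\le\alpha$, we have $Q_\alpha(n)=\Omega(n^{e_k(\alpha)})$. Moreover, $Q_\infty(n)\ge n^{5/4}2^{-O(\sqrt{\log n})}$.*

*Proof.* For $\alpha=\infty$, read $1/\alpha=0$ and take $k=\lceil\sqrt{\log n}\rceil$. Use the multisets of Lemma 6 with

$$h=50\cdot4^\epsilon n^{1/(2\alpha)},\qquad r=\Big\lfloor\frac{\sqrt n}{4g}\Big\rfloor,\qquad m=13r^2,\qquad\delta=\frac1{18n}.$$

For large $n$ we have $r\ge2$, $mg\le n$, and $h\le\sqrt n$.

**Entropy gap.** Each of $X_0$ and $X_1$ contains at most $n$ spikes with weights in $[-1,1]$. Their sum has norm at most $\|\Gamma\|^2/\sqrt n\le5\sqrt n$ with probability $1-o(1)$. So, with probability $1-o(1)$,

$$0\preceq X_0\preceq16\sqrt n\,I .$$

Likewise, $X_1$ is a matrix in this range plus $hvv^\dagger/\sqrt n$, with $n/2\le\|v\|^2\le2n$. In both cases the matrix is positive semidefinite and $\vartheta\le1$, so the oracle is canonical.

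By (7), $\|\rho_{X_0}\|\le1/n$, and hence $H_\alpha(\rho_{X_0})\ge\log n$. On the other hand,

$$\|\rho_{X_1}\|\ge\Big(\frac{h\sin1}{36\sqrt n}\Big)^2\ge2^{4\epsilon}n^{1/\alpha-1}.$$

Since $H_\alpha\le H_\infty/(1-1/\alpha)$, this gives $H_\alpha(\rho_{X_1})\le\log n-4\epsilon$.

Take a $T$-query estimator and accept when its output is at least $\log n-2\epsilon$. Then

$$\pi(0)-\pi(1)\ge\tfrac13-o(1)\ge\tfrac14 .$$

For $t\ge2$ we use only that $0\le\pi(t)\le1$.

**Polynomial approximation.** Suppose (9) holds with $\gamma=10^{-6}$. Let $P$ be the polynomial of degree less than $r$ that interpolates $\pi$ at $0,\dots,r-1$. Newton's formula gives

$$\pi(t)-P(t)=\sum_{j=0}^{t-r}\binom{t-j-1}{r-1}\Delta^r\pi(j).$$

For $t\le m$, the coefficients sum to $\binom tr\le(13er)^r$. By Proposition 2,

$$|\pi(t)-P(t)|\le2(26e^9\gamma)^r+2(13e^9r)^r\,2^{-n/2}.$$

The first term is below $1/10$. The second is $o(1)$ because $r\le\sqrt n$.

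Thus $-1\le P(t)\le2$ at all integers in $[0,m]$, and $P(0)-P(1)\ge1/4$. Lemma 2 gives $\deg P\ge\sqrt{m/13}=r$, a contradiction.

**Complexity.** Hence (9) fails, and

$$T=\Omega\big(n\,h^{-2}\,r^{1/2-3/k}\big)$$

with an absolute implied constant. For fixed $\alpha$ and $k$, we have $h^2=\Theta(n^{1/\alpha})$ and $r=\Theta(n^{(1-(k-1)/\alpha)/2})$. This gives the exponent $e_k(\alpha)$.

For $\alpha=\infty$, we have $h=O(1)$, $r=\sqrt n\,2^{-O(k)}$, and $r^{3/k}=2^{O(\sqrt{\log n})}$. This gives the bound on $Q_\infty$. ∎

### B. Orders with $2\alpha\notin\mathbb N$

First differences already show that the linear regime of Theorem 3 has the right exponent.

**Theorem 5.** *Let $\alpha>1$ with $2\alpha\notin\mathbb N$. For every $\nu>0$ there is an $\epsilon>0$ for which $Q_\alpha(n)=\Omega(n^{1-\nu})$.*

*Proof.* Fix an integer $k\ge\max\{3,4/\nu\}$ and put $q=2\alpha$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $y\in[-1,1]$, let $Z(y)\subset[1,3]$ be the multiset of roots of $\mathsf T_k(x-2)=y$.

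The power sums of $Z(y)$ of integer order below $k$ do not depend on $y$. For $|y|<1$,

$$\frac d{dy}\sum_{x\in Z(y)}x^q=\sum_{x\in Z(y)}\frac{qx^{q-1}}{\mathsf T_k'(x-2)} .$$

This is $2^{1-k}$ times the divided difference of $qx^{q-1}$ at the $k$ roots. It therefore has the sign of $q(q-1)\cdots(q-k+1)\ne0$. So $Z_0=Z(-1)$ and $Z_1=Z(1)$ have different power sums $\mathsf p_q$, and a common value of $\mathsf p_2$.

For a small constant $\beta$, put

$$h=1/\beta,\qquad G_b=hZ_b,\qquad m=\lfloor\beta n/k\rfloor,\qquad\delta=\frac1{h\sqrt{nm\,\mathsf p_2}}=\Theta(1/n).$$

We compare $X_0$, which uses only $Z_0$, with $X_m$, which uses only $Z_1$. Both are positive semidefinite with probability $1-o(1)$. By the singular value bounds of Section II and the min-max principle, $X/(h\sqrt n)$ has one eigenvalue $z+O(\sqrt\beta)$ for each spike of weight $hz$. Its other eigenvalues are $O(\beta)$.

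It follows that $\vartheta=1+O(\sqrt\beta)$, so the oracle is canonical. By (7),

$$m^{\alpha-1}P_\alpha(\rho_X)=(\sin1)^q\,\frac{\mathsf p_q(Z_b)}{\mathsf p_2^\alpha}+O\big(\sqrt\beta+\beta^{\alpha-1}\big),$$

where the implied constant depends only on $k$ and $\alpha$. For small $\beta$, the two entropies differ by a constant. An estimator with small enough $\epsilon$ therefore gives $|\pi(m)-\pi(0)|\ge1/4$.

Apply Proposition 2 with $r=1$, $g=k$, $\Lambda=6h$, and $\gamma=n^{-4/k}$. If (9) held, we would have $|\pi(m)-\pi(0)|\le m\cdot O(n^{-2})=o(1)$. Hence $T=\Omega(n^{1-4/k})$. ∎

## VI. Applications

### A. Arbitrary purifications with conjugate queries

A circuit for $U$ also gives a circuit for its complex conjugate $\overline U$. It is therefore natural to allow queries to both [8].

**Corollary 2.** *Theorem 1 holds for purified access with a purifying register of dimension $n'$, where $n\le n'=O(n)$, when $\overline U$ and its inverse may also be queried. In particular, in this model, estimating the largest Schmidt coefficient of a state in $\mathbb C^n\otimes\mathbb C^n$ within any constant factor greater than $1$ takes $n^{5/4\pm o(1)}$ queries.*

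*Proof.* Suppose $U|0\rangle=|B\rangle\!\rangle$. Applying $\overline U$ and exchanging the registers prepares $|B^\dagger\rangle\!\rangle$. So two controlled queries prepare $|A\rangle\!\rangle$ for the Hermitian matrix

$$A=\frac1{\sqrt2}\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}.$$

Since $H_\alpha(A^2)=H_\alpha(\rho)+1$, Theorem 3 gives the upper bounds.

For the lower bounds, the vectors $|i\rangle$ and $|u\rangle$ of Section IV are vectorizations of Hermitian matrices. Complex conjugation acts on them as the swap of the two registers. Hence $\overline{J(x)}=\mathrm{SWAP}\,J(x)\,\mathrm{SWAP}$, and a query to $\overline{U_X}$ can be simulated with one query to $U_X$. ∎

### B. Orders at which garbage provably matters

With arbitrary purifications and small constant error, $H_{1/2}$ needs $\widetilde\Omega(n^{3/2})$ queries and $H_{3/2}$ needs $\widetilde\Omega(n)$ queries [2, Table I]. Both bounds fail for canonical access. In particular, the hypothesis $2\alpha\notin\mathbb N$ in Theorem 5 cannot be weakened to $\alpha\notin\mathbb N$.

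**Corollary 3.** *We have $Q_{1/2}(n)=O(\sqrt n)$ and $Q_{3/2}(n)=\widetilde O(n^{2/3})$.*

*Proof.* The overlap of $|\sqrt\rho\rangle\!\rangle$ with $|I\rangle\!\rangle/\sqrt n$ equals $P_{1/2}(\rho)/\sqrt n\ge1/\sqrt n$. Amplitude estimation [23] finds it to constant relative error with $O(\sqrt n)$ queries.

For $\alpha=3/2$, positivity gives $P_{3/2}(\rho)=\operatorname{Tr}A^3$. Suppose $\operatorname{Tr}A^3\le P$, so that $P\ge n^{-1/2}$ and $\|A^2\|_F\le P^{2/3}$. Follow the proof of Lemma 3 with the single function $w_1(x)=x$.

The kernel $\mathbf 1-\mathcal K_\theta$ now involves only the case $l=0$ of (6), so its cost is $O(\theta)$. Using $x^3-y^3=(x-y)(x^2+y^2+xy)$ and a gap $\xi=\Theta(P)$, the cost of $\mathcal K_\theta$ is

$$O\Big(\frac{P^{2/3}+\sqrt{n/\theta}}P\Big)=O\Big(n^{1/6}+\frac n{\sqrt\theta}\Big).$$

Take $\theta=n^{2/3}$, and search for $P$ as in Theorem 3. ∎

## Appendix: Other proofs

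### A. Proof of Lemma 1

The Fischer inner product of $q$ and $q'$ is $\mathbb E\,\overline{q(\zeta)}q'(\zeta)$, where $\zeta$ is a standard complex Gaussian vector. The matrix $\Gamma=\sum_i\zeta_i\sigma_i$ has independent standard complex Gaussian entries. We recall the classical computation of its Schur moments.

For a partition $\mu$ of $D$, let $\Pi_\mu$ be the isotypic projector in $(\mathbb C^n)^{\otimes D}$. Let $f^\mu$ be the dimension of the corresponding representation of the symmetric group. Then $s_\mu(\Gamma)=\operatorname{Tr}(\Pi_\mu\Gamma^{\otimes D})/f^\mu$. The projectors commute with permutations, so Wick's formula and the hook-content formula give

$$\mathbb E\,\overline{s_\mu(\Gamma)}s_\nu(\Gamma)=\frac{D!\,\operatorname{Tr}(\Pi_\mu\Pi_\nu)}{f^\mu f^\nu}=\mathbf 1_{\mu=\nu}\prod_{(i,j)\in\mu}(n+j-i).$$

Write $F=\sum_\mu c_\mu s_\mu$. Partitions with more than $n$ rows vanish in $n$ variables. For the others, $s_\mu$ has leading monomial $y^\mu$ in lexicographic order. The degree hypothesis therefore forces $\mu_1\le2n$ whenever $c_\mu\ne0$.

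Every factor $n+j-i$ that occurs is thus at most $3n$. The squared Fischer norm of $F(X/\sqrt n)$ is at most $3^D\sum_\mu|c_\mu|^2=3^D\|F\|_{\mathcal H}^2$. ∎

### B. Proof of Lemma 6

For $y=\cos\varphi$, define the multiset

$$R_j(y)=\Big\{\cos\frac{\varphi+2\pi i}j:0\le i<j\Big\}\subset[-1,1].$$

The sum of $\mathsf T_l$ over $R_j(y)$ is $0$ for $1\le l<j$, and is $jy$ for $l=j$.

Start from $G_0=\{0\}$ and $G_1=\{h\}$. For $j=1,\dots,k-1$ in turn, we equalize the sums of $\mathsf T_j$ while keeping the sizes equal. Let $g_{j-1}$ be the common size before step $j$. The discrepancy $d=\sum_{G_1}\mathsf T_j-\sum_{G_0}\mathsf T_j$ satisfies

$$|d|\le(2h)^j+2g_{j-1}.$$

If $d\ne0$, put $u=\lceil|d|/(2j)\rceil$ and $y=d/(2ju)\in[-1,1]$. Add $u$ copies of $R_j(y)$ to $G_0$ and $u$ copies of $R_j(-y)$ to $G_1$. This removes the discrepancy and preserves the earlier equalities.

The size grows by $uj\le|d|/2+j$, so $g_j\le2g_{j-1}+(2h)^j$. By induction, $g_j\le(4h)^j$.

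At the end, every polynomial of degree below $k$ has the same sum over $G_0$ and $G_1$. For $l\ge k$,

$$|d_l|\le h^l+2(4h)^{k-1}\le(4h)^l .$$

This completes the proof. ∎
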